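# Sampling Stochastic and Multimodal Experts via Dynamics Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dynamics-Aligned Flow Matching Policy (DAP) of Lee et al. generates an action and a future observation with two conditional flows that exchange endpoint estimates. Its guarantee, an action error of $O(1/K)+O(\varepsilon)$ after $K$ steps, requires a deterministic expert and a contraction assumption. We extend the guarantee to every expert distribution with a finite second moment, without changing the sampler. Under regularity and contraction conditions, the Wasserstein error is $O(1/K+\varepsilon+J)$, where $\varepsilon$ is now controlled by the training loss and $J$ is a Jensen gap in the conditioning input. None of the three terms can be dropped. We remove both $J$ and the contraction assumption for Gaussian experts, and for positive probability tables on affinely independent modes under barycentric conditioning. In the original deterministic setting, we remove contraction and reduce the error to $O(\varepsilon/K)$ plus an exponentially small term.

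## 1 Introduction

Behavior cloning uses generative policies because an expert may act in several ways from one observation [2, 3]. DAP [1] supplies such a policy with a prediction of what its action will cause. It trains a policy conditioned on the future and a dynamics model conditioned on the action. At inference time both flows run together, and each reads the other's current endpoint estimate.

Lee et al. prove that this exchange brings the action within $O(1/K)+O(\varepsilon)$ of the expert action, and the predicted future within $O(1/K)$ of the expert future. However, their theorem assumes deterministic conditionals, and their remark on its scope leaves out the case of several valid actions. It also assumes that the two networks form a contraction, and it measures model error along sampling trajectories rather than on training data.

A stochastic expert raises a new difficulty. Each network is trained on **samples** of the other variable, but during generation it receives an estimate of a **conditional mean**. The two networks may therefore agree with each other while their output has the wrong distribution.

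To resolve this, we compare DAP with the probability flow of the joint expert law, which neither network is trained to represent. The joint velocity is the posterior average of the two conditional velocities. DAP moves this average inside the networks, which is exact when they are affine in their conditioning.

Our contributions are:

- **A guarantee for arbitrary experts.** We bound the error of DAP by discretization error, training error and a Jensen gap, for any initial estimate.
- **Convergence without a contraction assumption.** For Gaussian and finite-mode experts, we derive the required contraction from the expert law. For deterministic experts, we remove both the assumption and the model-error floor.
- **Lower bounds.** Each term of the general bound is necessary. In particular, the bound $O(1/K)+O(\varepsilon)$ is false for general stochastic experts.

## 2 Related Work

Our analysis draws on coupled conditional generators, convergence theory for flows, and approximate posterior inference.

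**Coupled Conditional Generators.** The closest result is the theorem of Lee et al. [1], and we adapt their argument for tracking a moving fixed point. M2PDE [4] uses a similar exchange of denoised estimates for coupled physical fields. GenCP [5] reports that this exchange can be unstable on multimodal targets. It proves a first-order Wasserstein bound for a different scheme, whose networks are trained on noisy versions of both variables. Yoo et al. [6] analyze self-conditioning as a contractive iteration. We study networks trained only on clean conditioning values and identify the law that their exchange produces.

**Convergence of Flow Samplers.** Passing from an $L^2$ velocity error to a Wasserstein error by Gronwall's inequality is standard [7, 8]. First-order rates, up to logarithms, are known under Jacobian accuracy [9] or posterior covariance bounds [10], and first order is optimal for DDIM [11]. Wan et al. [12] study the limit of the exact flow and its absorption near atoms. Bounding a flow map through the sign of a Hessian goes back to Kim and Milman [13]. These works start from a field for the target law, whereas DAP must reconstruct that field from two conditionals while sampling.

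**Approximate Posterior Inference.** We take the Jensen-gap viewpoint from diffusion posterior sampling [14]. Iterative estimates of posterior means have been used inside diffusion samplers [15]. Three classical facts also enter our proofs: Gaussian mean-field equations give exact means [16], alternating conditionals has the marginals as a fixed point [17], and positive stochastic matrices contract [18]. We use these facts to control the output of the coupled sampler.

## 3 Method

### 3.1 Preliminaries

#### 3.1.1 Problem Formulation

We fix the current observation and omit it. The expert action and future form a random vector $Z=(A,O)\in\mathbb R^d$, $d=d_a+d_o$, with law $p$ and finite second moment. Superscripts $a$ and $o$ denote the two blocks of a vector. Fixed conditioning (FC) runs the policy flow with a single future surrogate $\hat o^{\rm FC}$.

#### 3.1.2 Flow Matching Formulation

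Let $X_\tau=\tau Z+(1-\tau)\zeta$ have law $p_\tau$, where $\zeta\sim N(0,I_d)$ is independent of $Z$. The joint posterior mean and joint velocity are
$$m_\tau(x)=\mathbb E[Z\mid X_\tau=x],\qquad v_\tau(x)=\mathbb E[Z-\zeta\mid X_\tau=x]=\frac{m_\tau(x)-x}{1-\tau}.$$
We stack the policy $\pi_\phi$ and the dynamics model $f_\theta$ into a field and its extrapolation:
$$U_\tau(x,z)=\big(\pi_\phi(x^a,\tau\mid z^o),\,f_\theta(x^o,\tau\mid z^a)\big),\qquad T_\tau(x,z)=x+(1-\tau)U_\tau(x,z).$$
The two training losses are minimized by the ideal field
$$U^*_\tau(x,z)=\big(\mathbb E[A-\zeta^a\mid X^a_\tau=x^a,O=z^o],\ \mathbb E[O-\zeta^o\mid X^o_\tau=x^o,A=z^a]\big),$$
whose extrapolation is $T^*_\tau$.

### 3.2 Dynamics Alignment for Stochastic Experts

**Sampler.** Put $h=1/K$ and $\tau_k=kh$. Algorithm 1 of [1] starts from $x_0=\xi\sim N(0,I_d)$ and an estimate $z_0$, and iterates
$$x_{k+1}=x_k+hU_{\tau_k}(x_k,z_k),\qquad z_{k+1}=T_{\tau_k}(x_k,z_k).\tag{1}$$
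It returns $\hat z=x_K=z_K$. We allow any $z_0$, including one that is corrupted or depends on $\xi$.

**Error Measures.** Define
$$\varepsilon_\tau=\|U_\tau(X_\tau,Z)-U^*_\tau(X_\tau,Z)\|_{L^2},\qquad J_\tau=\big\|\mathbb E[U_\tau(X_\tau,Z)\mid X_\tau]-U_\tau(X_\tau,m_\tau(X_\tau))\big\|_{L^2}.$$
The *training error* is $\varepsilon=\int_0^1\varepsilon_\tau\,d\tau$, and the *Jensen gap* is $J=\int_0^1J_\tau\,d\tau$. Since $\varepsilon_\tau^2$ is the sum of the two excess losses at time $\tau$, $\varepsilon^2$ is at most the excess training loss under uniform $\tau$.

Some of our results use an error along the trajectory, as in [1]. A run has *run error* at most $\bar\varepsilon$ if $\|(U_{\tau_k}-U^*_{\tau_k})(x_k,z_k)\|\le\bar\varepsilon$ for every $k<K$.

**Theorem (Distributional Alignment; informal).** *There is an expert pair $Z^{\exp}\sim p$, determined by the noise $\xi$, for which the following hold.*

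1. *For any expert and regular contractive networks, $\|\hat z-Z^{\exp}\|_{L^2}=O(1/K+\varepsilon+J)$.*
2. *For a nondegenerate Gaussian expert and arbitrary networks, $\|\hat z-Z^{\exp}\|=O(1/K+\bar\varepsilon)$.*
3. *For a positive table on affinely independent modes under barycentric conditioning, $\|\hat z-Z^{\exp}\|\le\bar\varepsilon/K+O(e^{-cK^2})$ with probability $1-\tilde O(1/K+\bar\varepsilon)$.*
4. *In the setting of [1], with model error $\varepsilon_0$ and no contraction assumption, $\|\hat z-Z^{\exp}\|=O(\varepsilon_0/K+e^{-cK})$.*

Because $Z^{\exp}$ has law exactly $p$, these bounds control the probabilities of the modes as well as the distance to them. Appendix A gives the formal statement and all proofs.

## 4 Analytical Results

We examine two questions: (i) Can the general bound be simplified? (ii) When does co-sampling recover from a bad initial estimate?

**Necessity of the Three Terms.** Proposition A.11 gives an example for each term. The example for $J$ has density proportional to
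$$e^{-(a^2+o^2)/2}(1+\lambda\sin a\cos o).$$
Its networks are ideal, and their contraction constant is $O(\lambda)$. Nevertheless, for small $\lambda$, the mean action of DAP is wrong by at least $\lambda/8$ in the limit $K\to\infty$.

**Recovery from Corrupted Estimates.** For Gaussian experts with ideal fields, the effect of $z_0$ on DAP is $O(1/K)$. A biased surrogate instead shifts the mean FC action by an amount that does not depend on $K$. This bounds the actual FC error from below, whereas [1] compares two upper bounds on the action error.

For finite-mode experts with ideal fields, the answer is exact. DAP recovers $p$ from every initial estimate if and only if the graph of action–future pairs with positive probability is connected.

## 5 Discussion

Dynamics alignment estimates the joint posterior mean from two conditional models. Its accuracy depends on how the networks interpolate between the conditioning values seen in training. Affine interpolation removes the resulting bias, even for multimodal experts.

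**Limitations.** The bound for arbitrary experts still assumes contraction, and its constants can be exponential in the Lipschitz constant. The finite-mode result needs affinely independent modes, such as one-hot tokens, and accuracy relative to the barycentric field. Its constants depend on the expert law, and its logarithmic exponent grows with $d$. We report no experiments.

## Appendix A. Theoretical Analysis

### A.1 Preliminaries and Notation

The norm $\|\cdot\|$ is Euclidean. Positive constants $C,c$ may change between lines. They never depend on $K$, $\xi$, $z_0$ or the error levels.

We often use the coordinates $r=\tau/(1-\tau)$ and $w=x/(1-\tau)$, in which $X_\tau$ becomes $rZ+\zeta$. The posterior is then proportional to $e^{-\|w-rz\|^2/2}p(dz)$. Its mean $M_r(w)=m_\tau(x)$ satisfies
$$\nabla M_r(w)=r\,\mathrm{Cov}(Z\mid rZ+\zeta=w)\succeq0.\tag{2}$$
The equation $dx/d\tau=v_\tau(x)$ becomes $dw/dr=M_r(w)$. For $k\le K-2$, the update (1) becomes
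$$w_{k+1}=w_k+(r_{k+1}-r_k)z_{k+1},\qquad r_{k+1}-r_k=h(1+r_k)(1+r_{k+1}).\tag{3}$$
We write $w(r)$ for the piecewise linear interpolation of the $w_k$.

### A.2 Definitions

**Definition A.1 (Aligned Flow).** When $T_\tau(x,\cdot)$ has a unique fixed point $z^\circ_\tau(x)$, the *aligned field* is $V_\tau(x)=U_\tau(x,z^\circ_\tau(x))$. The *aligned flow* solves $\hat Y'_\tau=V_\tau(\hat Y_\tau)$ with $\hat Y_0=\xi$. Set
$$\omega(\tau)=\sup_{x\ne x'}\frac{\langle V_\tau(x)-V_\tau(x'),x-x'\rangle}{\|x-x'\|^2},\qquad \Gamma=\sup_{\tau\in[0,1]}\exp\int_\tau^1\omega(t)\,dt.$$

**Definition A.2 (Finite-Mode Expert and Barycentric Conditioning).** A *finite-mode expert* gives probability $p_{ij}\ge0$ to $s_{ij}=(a_i,o_j)$. Each of the sets $\{a_1,\dots,a_{n_a}\}$ and $\{o_1,\dots,o_{n_o}\}$ is affinely independent, and all marginal probabilities are positive. Its *support graph* is bipartite, with an edge $ij$ when $p_{ij}>0$. Let $\Delta>0$ be a lower bound on the distance between distinct atoms in either set.

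Given $z$, project $z^a$ and $z^o$ onto the convex hulls of the two sets. Let $b(z)=(\alpha,\beta)$ be the barycentric coordinates of the projections. Training determines $U^*$ only at the atoms, and we extend it by
$$U^*_\tau(x,z)=\sum_{i,j}\alpha_i\beta_j\,U^*_\tau(x,s_{ij}).\tag{4}$$
Run error is measured against this extension.

Trained networks can be put in the form (4) without retraining, using $n_a+n_o$ evaluations per step. Their run error is then at most their largest error at the points $(x_k,s_{ij})$.

### A.3 Assumptions

**Assumption 1 (Regularity).** We have $\|U_0(0,0)\|\le L$ and
$$\|U_\tau(x,z)-U_{\tau'}(x',z')\|\le L\big(\|x-x'\|+\|z-z'\|+(1+\|x\|+\|z\|)|\tau-\tau'|\big).$$

**Assumption 2 (Contraction in Some Norm).** There are $\kappa<1$ and a norm with $\|\cdot\|\le\|\cdot\|_*\le\chi\|\cdot\|$ such that every map $T_\tau(x,\cdot)$ is $\kappa$-Lipschitz in $\|\cdot\|_*$.

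*Remark.* Assumption 1 is a whole-space version of the regularity conditions of [1]. Their contraction condition is $L_\pi L_f<1$, where $L_\pi$ and $L_f$ are the Lipschitz constants of the networks in their conditioning. It implies Assumption 2 with $\kappa=\sqrt{L_\pi L_f}$ and $\|z\|_*^2\propto L_f\|z^a\|^2+L_\pi\|z^o\|^2$. Only part (i) below imposes Assumptions 1 and 2.

### A.4 Main Theorem

**Theorem A.3 (Distributional Alignment).** *Let $Z^{\exp}=Z^{\exp}(\xi)\sim p$ be as in Lemma A.4.*

**(i) Arbitrary experts.** *Under Assumptions 1 and 2,*
$$W_2(\mathrm{Law}(\hat z),p)\le\|\hat z-Z^{\exp}\|_{L^2}\le\frac{C(1+\sqrt d+\|z_0\|_{L^2})}{K}+\frac{\Gamma\chi}{1-\kappa}(\varepsilon+J).$$
*Both $C$ and $\Gamma$ are bounded in terms of $L,\kappa,\chi$. If $U_\tau(x,\cdot)$ has an $H$-Lipschitz Jacobian for all $x,\tau$, then $J\le\frac H2\|Z-\mathbb EZ\|_{L^4}^2$. If these maps are affine, then $J=0$.*

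**(ii) Gaussian experts.** *If $p$ is a nondegenerate Gaussian, every run with run error at most $\bar\varepsilon$ satisfies*
$$\|\hat z-Z^{\exp}\|\le\frac{C(1+\|\xi\|+\|z_0\|)}{K}+C\bar\varepsilon,$$
*where $C$ depends only on $p$.*

**(iii) Finite-mode experts.** *In this part $C$ and $c$ depend only on $p$.*

*(a) Suppose all $p_{ij}>0$, and let $\vartheta=1/K+\bar\varepsilon\le1/2$. There is a set of noise values $\xi$, depending only on $p,K,\bar\varepsilon$, with probability at least*
$$1-C\vartheta\log^{(d+3)/2}(1/\vartheta),$$
*on which every run with run error at most $\bar\varepsilon$, from every $z_0$, satisfies*
$$\|\hat z-Z^{\exp}\|\le\bar\varepsilon/K+Ce^{-\Delta^2(K-1)^2/4}.$$

*(b) Suppose $U=U^*$. If the support graph is connected, then with probability at least $1-CK^{-c}$ we have $\|\hat z-Z^{\exp}\|\le CK^{-c}$ for every $z_0$. If it is disconnected, there is a $z_0$ from which $\hat z$ does not converge in law to $p$.*

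**(iv) Deterministic experts.** *Let $s$ be an expert pair with deterministic conditionals, so that $U^*_\tau(x,s)=(s-x)/(1-\tau)$. Suppose that $\|U\|\le M_0$, that $U$ is $L$-Lipschitz in $z$ with $L\ge1$, and that $\|(U_{\tau_k}-U^*_{\tau_k})(x_k,s)\|\le\varepsilon_0$ for all $k<K$. Then*
$$\|\hat z-s\|\le\frac{2\varepsilon_0+4M_0\,2^{-\lfloor K/(2L)\rfloor}}{K}.$$

The proof is assembled in Section A.8 from Sections A.5–A.7.

*Remark.* The hypotheses of (iv) are among those of [1], whose model-error bridge applies the approximation assumption at the points $(x_k,s)$. Thus (iv) strengthens both of their bounds for DAP. Its short proof also shows how strong that assumption is, which motivates the use of training error in (i).

### A.5 Ideal Foundation

**Lemma A.4 (Expert Transport).** *For almost every $\xi$, the equation $Y'_\tau=v_\tau(Y_\tau)$, $Y_0=\xi$, has a unique solution on $[0,1)$, and $Y_\tau\sim p_\tau$. As $\tau\to1$, the solution converges almost surely and in $L^2$ to a limit $Z^{\exp}\sim p$. With $\Phi_r(\xi)=Y_\tau/(1-\tau)$ and $r>0$,*
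$$\mathbb E\exp\big(\|\Phi_r(\xi)-rZ^{\exp}\|^2/4\big)\le2^{d/2}.\tag{5}$$

*Proof.* Differentiating $\mathbb E\varphi(X_\tau)$ for a test function $\varphi$ shows that $(p_\tau,v_\tau)$ solves the continuity equation. Also $\|v_\tau\|_{L^2(p_\tau)}\le\|Z-\zeta\|_{L^2}$. The posterior formula and (2) show that $v$ and its spatial Jacobian are locally bounded on $\mathbb R^d\times[0,1)$.

By [19, Proposition 8.1.8], a narrowly continuous solution of the continuity equation whose field is integrable, locally bounded and locally Lipschitz is transported by its characteristics, which exist for almost every initial point. Apply this on each $[0,t]$ with $t<1$. The uniform $L^2$ bound on the speed gives the limit at $\tau=1$.

Since $\Phi_t/t\to Z^{\exp}$, integrating the derivative of $\Phi_t/t$ gives
$$\Phi_r-rZ^{\exp}=\int_r^\infty\big(\Phi_t-tM_t(\Phi_t)\big)\frac{r\,dt}{t^2}.$$
The measure $r\,dt/t^2$ has mass one, and the integrand has the law of $\mathbb E[\zeta\mid tZ+\zeta]$. Two applications of Jensen's inequality bound the left side of (5) by $\mathbb Ee^{\|\zeta\|^2/4}=2^{d/2}$. ∎

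**Lemma A.5 (Posterior Averaging).** *For $\tau<1$, we have $v_\tau(X_\tau)=\mathbb E[U^*_\tau(X_\tau,Z)\mid X_\tau]$.*

*Proof.* The noise $\zeta^o$ is independent of $(A,O,\zeta^a)$. Hence the action block of $U^*_\tau(X_\tau,Z)$ equals $\mathbb E[A-\zeta^a\mid X^a_\tau,O,\zeta^o]$. These conditioning variables determine $X_\tau$, so the tower property gives the claim for that block. The other block is symmetric. ∎

**Lemma A.6 (Gaussian Contraction).** *If $p=N(\mu,Q^{-1})$ with $Q\succ0$, then $U^*$ is affine in $(x,z)$ and satisfies Assumptions 1 and 2.*

*Proof.* Let $N=\mathrm{diag}(Q_{aa},Q_{oo})$, $S=N-Q$ and $G_\tau=((1-\tau)^2N+\tau^2I)^{-1}$. Completing the square in each conditional posterior gives $T^*_\tau(x,z)=G_\tau\big(\tau x+(1-\tau)^2(Sz+Q\mu)\big)$. Therefore
$$U^*_\tau(x,z)=G_\tau\big(\tau x+(1-\tau)(Sz+Q\mu-Nx)\big).\tag{6}$$
The coefficients are smooth on $[0,1]$, which gives Assumption 1.

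The symmetric matrix $\tilde S=N^{-1/2}SN^{-1/2}$ changes sign under conjugation by $\mathrm{diag}(I,-I)$, so its spectrum is symmetric about zero. Since $I-\tilde S\succ0$, we get $\|\tilde S\|<1$. In the coordinates $N^{1/2}z$, the linear part of $T^*_\tau(x,\cdot)$ is $(1-\tau)^2NG_\tau\tilde S$. Its norm is at most $\|\tilde S\|$. ∎

*Remark.* The condition $L_\pi L_f<1$ can fail here by any factor. Two independent scalar action–future pairs with correlation $1/2$ and standard deviation ratios $t$ and $1/t$ have $L_\pi L_f\ge t^2/4$.

### A.6 Learned Contraction and Expert Proximity

**Proposition A.7 (Training Error Bridge).** *Under Assumptions 1 and 2, each $F\in\{z^\circ,V\}$ satisfies*
$$\|F_\tau(x)\|\le C(1+\|x\|),\qquad\|F_\tau(x)-F_{\tau'}(x')\|\le C\big(\|x-x'\|+(1+\|x'\|)|\tau-\tau'|\big),\tag{7}$$
*where $C=C(L,\kappa,\chi)$. For $\tau<1$,*
$$\|V_\tau-v_\tau\|_{L^2(p_\tau)}\le\frac{\chi}{1-\kappa}(\varepsilon_\tau+J_\tau).\tag{8}$$

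*Proof.* Banach's theorem gives the fixed point and the residual bound
$$\|z-z^\circ_\tau(x)\|\le\frac{\chi}{1-\kappa}\|z-T_\tau(x,z)\|.\tag{9}$$
Taking $z=0$, and then $z=z^\circ_{\tau'}(x')$, gives (7) for $z^\circ$. Assumption 1 then gives (7) for $V$.

Next take $z=m_\tau(x)$. We have
$$z^\circ_\tau-m_\tau=(1-\tau)(V_\tau-v_\tau),\qquad m_\tau-T_\tau(x,m_\tau)=(1-\tau)\big(v_\tau-U_\tau(x,m_\tau)\big),$$
so the factor $1-\tau$ cancels in (9). By Lemma A.5, at $x=X_\tau$,
$$v_\tau-U_\tau(x,m_\tau)=\mathbb E[(U^*_\tau-U_\tau)(X_\tau,Z)\mid X_\tau]+\big(\mathbb E[U_\tau(X_\tau,Z)\mid X_\tau]-U_\tau(x,m_\tau)\big).$$
The two terms have $L^2$ norms at most $\varepsilon_\tau$ and $J_\tau$. ∎

### A.7 DAP Convergence

**Proposition A.8 (Tracking the Aligned Flow).** *Let $U$ satisfy Assumptions 1 and 2. Run (1) with each velocity perturbed by a vector of norm at most $\bar\varepsilon$, in both updates. Then, with $C=C(L,\kappa,\chi)$,*
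$$\|x_K-\hat Y_1\|\le C(1+\|\xi\|+\|z_0\|)/K+C\bar\varepsilon.$$

*Proof.* Put $D=1+\|\xi\|+\|z_0\|+\bar\varepsilon$ and $B_k=\max_{j\le k}\|x_j\|$. Contraction gives
$$\|z_{k+1}\|_*\le\kappa\|z_k\|_*+C(1+\|x_k\|+\bar\varepsilon),$$
so $\|z_k\|\le C(D+B_k)$. It follows that $B_{k+1}\le B_k+Ch(D+B_k)$. Hence $\|x_k\|,\|z_k\|\le CD$ and $\|x_{k+1}-x_k\|\le CDh$.

Let $e_k=\|z_k-z^\circ_{\tau_k}(x_k)\|_*$. By (7), $e_0\le CD$ and $e_{k+1}\le\kappa e_k+C(Dh+\bar\varepsilon)$. Summing gives $h\sum_{k<K}e_k\le C(Dh+\bar\varepsilon)$.

The bounds (7) also show that the aligned flow has local Euler error at most $CDh^2$. Therefore
$$\|x_{k+1}-\hat Y_{\tau_{k+1}}\|\le(1+Ch)\|x_k-\hat Y_{\tau_k}\|+h(Le_k+\bar\varepsilon)+CDh^2.$$
The discrete Gronwall inequality completes the proof. ∎

For finite-mode experts, the ideal field is not uniformly Lipschitz, so this argument does not apply. We instead track probability vectors. At $(r,w)$ the posterior table is
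$$q_{ij}\propto p_{ij}\nu_i\nu'_j,\qquad \nu_i=e^{-\|w^a-ra_i\|^2/2},\quad\nu'_j=e^{-\|w^o-ro_j\|^2/2}.$$
Let $P$ be the stochastic matrix on the vertices of the support graph with transitions $q(j\mid i)$ and $q(i\mid j)$. Let $b^\circ$ be the row vector formed by the two marginals of $q$, and put $\Lambda(\alpha,\beta)=(\sum_i\alpha_ia_i,\sum_j\beta_jo_j)$. Bayes' rule and (4) give
$$b^\circ P=b^\circ,\qquad M_r(w)=\Lambda(b^\circ),\qquad T^*_\tau(x,z)=\Lambda(b(z)P).$$

A subscript $k$ denotes evaluation at $(r_k,w_k)$, and we set $\delta_k=b(z_k)-b^\circ_k$. By affine independence, $b$ is Lipschitz and inverts $\Lambda$ on pairs of probability vectors. Consequently
$$\delta_{k+1}=\delta_kP_k+(b^\circ_k-b^\circ_{k+1})+O(\bar\varepsilon),\qquad\|z_{k+1}-M_{r_k}(w_k)\|\le C(\|\delta_k\|_1+\bar\varepsilon).\tag{10}$$
The first relation holds for $k\le K-2$ and the second for $k\le K-1$. Every term in the first is *balanced*: its entries sum to zero on each side of the graph.

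**Lemma A.9 (Tracking the Posterior).** *Let $\bar\varepsilon\le1$, let $R=r_{k_*}\ge1$ with $k_*\le K-1$, and suppose $\|\xi\|\le R$. For a positive table, put $(\ell,g)=(1,\min p_{ij})$. For a connected support graph, put $(\ell,g)=(2(n_a+n_o),e^{-C_1R^2})$ with a sufficiently large $C_1=C_1(p)$. In either case, for $k\le k_*$,*
$$\|\delta_k\|_1\le4(1-g)^{\lfloor k/\ell\rfloor}+\frac Cg(hR^3+\bar\varepsilon),\qquad\int_0^R\|w'(r)-M_r(w(r))\|\,dr\le\frac{CR^4}{g}(h+\bar\varepsilon).\tag{11}$$

*Proof.* The map $T^*$ is bounded, so $\|w'\|\le C$ and $\|w(r)\|\le CR$ on $[0,R]$. Along this path,
$$\frac{d}{dr}\log(\nu_i\nu'_j)=-\langle w-rs_{ij},\,w'-s_{ij}\rangle=O(R).\tag{12}$$
Hence $\|dq/dr\|_1\le CR$. By (3), each step before $k_*$ has length at most $4hR^2$. Thus $b^\circ$ and $M_r(w(r))$ vary by at most $ChR^3$ within a step.

We claim that $\ell$ consecutive matrices $P_k$ with $k\le k_*$ contract balanced vectors by $1-g$ in $\|\cdot\|_1$. It suffices that, on each side of the graph, the rows of their product dominate a common nonnegative vector of mass $g$.

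For a positive table, $q(i\mid j)\ge g\,\nu_i/\sum_{i'}\nu_{i'}$ for every $j$, and the symmetric bound holds for $q(j\mid i)$. For a connected graph, every edge has transition probability at least $q_{ij}\ge e^{-CR^2}$. Any two vertices on the same side are joined by a walk of exactly $\ell$ steps, obtained by padding a path with reversals. The corresponding entries of the product are therefore at least $e^{-C_1R^2}$. This proves the claim.

Each $P_k$ is nonexpansive in $\|\cdot\|_1$, and $\|\delta_0\|_1\le4$. Unrolling (10) gives the first bound in (11). On $[r_k,r_{k+1}]$, the integrand in the second bound is at most $C(\|\delta_k\|_1+\bar\varepsilon+hR^3)$. The geometric terms contribute at most $ChR^2/g$ in total, and the remaining terms at most $CR(hR^3+\bar\varepsilon)/g$. ∎

The next lemma converts (11) into a statement about modes. The forward flow can expand distances greatly, but its inverse never expands them.

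**Lemma A.10 (Stability of Mode Selection).** *Let $p$ be a finite-mode expert, $R\ge1$ and $\eta>0$. There is a set of noise values with probability at least*
$$1-2^{d/2}e^{-\Delta^2R^2/64}-CR^{d-1}\eta$$
*on which the following holds. Every Lipschitz path $w$ with $w(0)=\xi$ and $\int_0^R\|w'-M_r(w)\|\,dr\le\eta$ satisfies $\|w(R)/R-Z^{\exp}\|<\Delta/4$.*

*Proof.* We may assume $\eta\le1$. On $[0,R]$ the field $M_r$ is bounded and globally Lipschitz, so $\Phi_R$ is a homeomorphism of $\mathbb R^d$. By (2), $M_r$ is monotone. Thus, for any exact solution $\tilde w$ and any Lipschitz path $w$, almost everywhere,
$$\frac d{dr}\|w-\tilde w\|\ge-\|w'-M_r(w)\|.$$
Taking $w$ exact shows that $\Phi_R^{-1}$ is $1$-Lipschitz. Taking $\tilde w(R)=w(R)$ shows that any path in the statement has $w(R)=\Phi_R(\xi')$ with $\|\xi'-\xi\|\le\eta$.

Let $\mathcal S$ be the union of the spheres of radius $\Delta R/4$ centered at the points $Rs_{ij}$. It can be covered by $C(R/\eta)^{d-1}$ balls of radius $\eta$, and therefore so can $\Phi_R^{-1}(\mathcal S)$. The closed $\eta$-neighborhood of $\Phi_R^{-1}(\mathcal S)$ has Lebesgue measure, and hence Gaussian measure, at most $CR^{d-1}\eta$.

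Exclude this neighborhood. Exclude also the event $\|\Phi_R(\xi)-RZ^{\exp}\|\ge\Delta R/4$, whose probability is at most $2^{d/2}e^{-\Delta^2R^2/64}$ by (5). For any remaining $\xi$, the image of the segment $[\xi,\xi']$ starts inside the sphere centered at $RZ^{\exp}$ and never meets that sphere. Its endpoint $w(R)$ is therefore inside as well. ∎

### A.8 End-to-End Bounds

*Proof of Theorem A.3.*

**Part (i).** For almost every $\tau$,
$$\frac d{d\tau}\|\hat Y_\tau-Y_\tau\|\le\omega(\tau)\|\hat Y_\tau-Y_\tau\|+\|(V_\tau-v_\tau)(Y_\tau)\|.$$
Since $Y_\tau\sim p_\tau$, the Gronwall and Minkowski inequalities together with (8) give
$$\|\hat Y_1-Z^{\exp}\|_{L^2}\le\frac{\Gamma\chi}{1-\kappa}(\varepsilon+J).$$
Add Proposition A.8 with $\bar\varepsilon=0$. The bound on $\Gamma$ follows from (7).

To bound $J$, expand $U_\tau(X_\tau,\cdot)$ at $m_\tau(X_\tau)$. The linear term has conditional mean zero. The conditional mean of the remainder has norm at most
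$$\tfrac H2\mathbb E[\|Z-m_\tau(X_\tau)\|^2\mid X_\tau]\le\tfrac H2\mathbb E[\|Z-\mathbb EZ\|^2\mid X_\tau].$$
Taking $L^2$ norms gives the stated bound. For affine maps the remainder vanishes.

**Part (ii).** By Lemma A.6, Proposition A.7 applies to $U^*$ with $\varepsilon_\tau=J_\tau=0$. Its aligned field equals $v$ almost everywhere, and hence everywhere by continuity. Its aligned flow therefore ends at $Z^{\exp}$. Apply Proposition A.8 to $U^*$, treating $(U_{\tau_k}-U^*_{\tau_k})(x_k,z_k)$ as the perturbation.

**Part (iii).** Put $\vartheta=h+\bar\varepsilon$, with $\bar\varepsilon=0$ in (b). For the convergence claims we may assume that $\vartheta$ is below a constant depending on $p$, since otherwise a large $C$ makes them trivial.

For a constant $c_0$ chosen below, let $\bar r=c_0\sqrt{\log(1/\vartheta)}$. Let $R=r_{k_*}$ be the first grid point at least $\bar r$, which exists because $r_{K-1}=K-1$. By (3), $(1+R)(1-h(1+\bar r))\le1+\bar r$. Hence $1\le\bar r\le R\le3\bar r$ for small $\vartheta$.

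Write $y(r)=w(r)/r$. We have $\mathbb P(\|\xi\|>R)\le2^{d/2}e^{-R^2/4}$. Lemmas A.9 and A.10 therefore give $\|y(R)-Z^{\exp}\|<\Delta/4$ outside a set of noise values with probability at most
$$C\big(e^{-R^2/4}+e^{-\Delta^2R^2/64}+R^{d+3}\vartheta/g\big).\tag{13}$$
This set depends only on $p$, $K$ and $\bar\varepsilon$.

Fix $\xi$ outside it, and write $Z^{\exp}=s_{ij}$, where $p_{ij}>0$. Let $\mathcal B$ be the closed ball of radius $\Delta/4$ centered at $s_{ij}$. By (3), $y(r)$ is a convex combination of $y(r_k)$ and $z_{k+1}$ on $[r_k,r_{k+1}]$. Thus $y$ stays in $\mathcal B$ as long as the estimates do. Whenever $y(r)\in\mathcal B$, every other atom is at distance at least $3\Delta/4$ from the relevant block of $y(r)$, so
$$\nu_{i'}/\nu_i,\ \ \nu'_{j'}/\nu'_j\le e^{-\Delta^2r^2/4}\qquad(i'\ne i,\ j'\ne j).\tag{14}$$

*Positive tables.* Take $c_0=\max(2,8/\Delta)$. Then (13) is at most $C\vartheta\log^{(d+3)/2}(1/\vartheta)$. If $y(r_k)\in\mathcal B$, then (14) and positivity show that every row of $P_k$ puts all but $Ce^{-\Delta^2r_k^2/4}$ of its mass on $i$ or $j$, according to its side. Hence
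$$\|z_{k+1}-s_{ij}\|\le Ce^{-\Delta^2r_k^2/4}+(1-\tau_k)\bar\varepsilon.$$
For $k\ge k_*$ and small $\vartheta$, the right side is at most $\Delta/4$. By induction the inequality holds through $k=K-1$, which proves (a).

*Connected graphs.* Choose $c_0$ with $9C_1c_0^2\le1/2$, so that $g\ge K^{-1/2}$. Then (13) is at most $CK^{-c}$. Since $R\ge1$ implies $k_*\ge K/2$, the first bound in (11) gives $\|\delta_{k_*}\|_1\le CK^{-1/3}$.

Suppose $y$ has stayed in $\mathcal B$ on $[R,r_k]$. On this interval, (14) gives $1-q_{ij}\le Ce^{-\Delta^2r^2/4}$, and the derivatives in (12) are $O(r)$. Differentiating the normalized weights gives
$$\|dq/dr\|_1\le Cr(1-q_{ij})\le Cre^{-\Delta^2r^2/4}.$$
By (10) and nonexpansiveness,
$$\|\delta_k\|_1\le\|\delta_{k_*}\|_1+Ce^{-\Delta^2R^2/4}\le CK^{-c}.$$
The second relation in (10) now gives $\|z_{k+1}-s_{ij}\|\le CK^{-c}\le\Delta/4$, with constants independent of $k$. The induction continues through $k=K-1$.

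*Disconnected graphs.* Take $z_0=s_{ij}$ with $p_{ij}>0$. Then $b(z_k)$ remains supported on the component containing that edge. The output lies in the product of the convex hulls of that component's atoms. By affine independence, this closed set contains no expert pair from another component. The output therefore cannot converge in law to $p$.

**Part (iv).** Let $e_k=\|z_k-s\|$. Since
$$z_{k+1}-s=(1-\tau_k)\big(U_{\tau_k}(x_k,z_k)-U^*_{\tau_k}(x_k,s)\big),$$
we have $e_{k+1}\le(1-\tau_k)(\varepsilon_0+\min\{Le_k,2M_0\})$.

Put $u_j=\varepsilon_0+\min\{Le_{K-j},2M_0\}$ and $n=\lfloor K/(2L)\rfloor$. Then $e_K\le u_1/K$ and $u_j\le\varepsilon_0+2M_0$, which settles the case $n=0$. For $1\le j<n$,
$$u_j\le\varepsilon_0+\frac{L(j+1)}{K}u_{j+1}\le\varepsilon_0+\frac{u_{j+1}}2.$$
Iterating gives $u_1\le2\varepsilon_0+4M_02^{-n}$. ∎

### A.9 Lower Bounds and Fixed Conditioning

**Proposition A.11.** *The fields in (a)–(c) satisfy Assumptions 1 and 2.*

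**(a) Discretization.** *For $p=N(0,I_d)$ and $U=U^*$, we have $\varepsilon=J=0$ and $W_2(\mathrm{Law}(\hat z),p)\ge\sqrt d/(2K)$.*

**(b) Training error.** *For every $\kappa\in(0,1)$ and $\varepsilon>0$, there is an example with $\chi=1$, $J=0$ and*
$$\lim_{K\to\infty}W_2(\mathrm{Law}(\hat z),p)=\frac{4\varepsilon}{\pi(1-\kappa)}.$$

**(c) Jensen gap.** *Let $p$ have density $(2\pi)^{-1}e^{-(a^2+o^2)/2}(1+\lambda\sin a\cos o)$, and let $U=U^*$. For all small $\lambda>0$, we have $\varepsilon=0$, $J\le C\lambda$ and $L_\pi L_f\le C\lambda^2$, but*
$$\lim_{K\to\infty}\mathbb E\hat z^a-\mathbb EA\ge\lambda/8.$$

**(d) Fixed conditioning.** *For $p=N(\mu,Q^{-1})$, the ideal policy and any integrable surrogate, every $K$ satisfies*
$$W_2(\mathrm{Law}(\hat a^{\rm FC}),\mathrm{Law}(A))\ge\|Q_{aa}^{-1}Q_{ao}(\mathbb E\hat o^{\rm FC}-\mu^o)\|.$$

*In (b) and (c), $z_0$ is any square-integrable initial estimate that does not depend on $K$.*

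*Proof.* Write $\sigma^2=\tau^2+(1-\tau)^2$ and $\gamma(\tau)=\sigma'/\sigma=(2\tau-1)/\sigma^2$.

**Part (a).** By (6), $U^*_\tau(x,z)=\gamma(\tau)x$, so $\hat z=\xi\prod_{k<K}(1+h\gamma(\tau_k))$. We have $|\gamma|\le1$, $\gamma(1-\tau)=-\gamma(\tau)$ and $\gamma(0)=-1$. Hence $\sum_{k<K}\gamma(\tau_k)=-1$, and the product lies in $[0,e^{-h}]$. The Wasserstein distance is at least $\sqrt d(1-e^{-h})\ge\sqrt d\,h/2$.

**Part (b).** Let
$$Q=\begin{pmatrix}1&-\kappa\\-\kappa&1\end{pmatrix},\qquad p=N(0,Q^{-1}).$$
Take $U$ to be the ideal field of $N(\mu,Q^{-1})$, with $\mu$ parallel to $(1,1)$. It is affine and contracts by $\kappa$ in the Euclidean norm. By (6), $U-U^*=(1-\tau)\sigma^{-2}(1-\kappa)\mu$, so $\varepsilon=\frac\pi4(1-\kappa)\|\mu\|$. By Theorem A.3(ii), the output converges in $W_2$ to $N(\mu,Q^{-1})$, which is at distance $\|\mu\|$ from $p$.

**Part (c).** Put $t=\tau/\sigma$, $y=\tau x/\sigma^2$ and $E=e^{-(1-t^2)/2}$. Under a standard Gaussian prior, the posterior would be $N(y,(1-t^2)I)$. Tilting by $1+\lambda\sin a\cos o$ and integrating by parts gives
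$$U^*_\tau(x,z)=\gamma(\tau)x+\frac{\lambda(1-\tau)E}{\sigma^2}\left(\frac{\cos y^a\cos z^o}{1+\lambda E\sin y^a\cos z^o},\ \frac{-\sin z^a\sin y^o}{1+\lambda E\sin z^a\cos y^o}\right).$$
For $\lambda\le1/2$ this satisfies Assumption 1. The second summand and its derivatives in $z$ are uniformly $O(\lambda)$. This gives the bounds on $J$ and $L_\pi L_f$, and Assumption 2 for small $\lambda$.

It also gives $z^\circ_\tau(x)=y+O(\lambda)$ and $(\hat Y_\tau/\sigma)'=O(\lambda)$. Along the aligned flow we therefore have $y=t\xi+O(\lambda)$, uniformly in $\xi$ and $\tau$. Since $dt/d\tau=(1-\tau)/\sigma^3$,
$$\hat Y^a_1=\xi^a+\lambda\int_0^1e^{-(1-t^2)/2}\cos(t\xi^a)\cos(t\xi^o)\,dt+O(\lambda^2).$$
Now $\mathbb E\cos(t\xi^a)=e^{-t^2/2}$, and $\mathbb EA=\lambda\,\mathbb E[\xi^a\sin\xi^a]\,\mathbb E\cos\xi^o=\lambda/e$. Hence
$$\mathbb E\hat Y^a_1-\mathbb EA=\lambda\Big(e^{-1/2}\int_0^1e^{-t^2/2}dt-e^{-1}\Big)+O(\lambda^2).$$
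The integral is at least $5/6$, so the coefficient of $\lambda$ exceeds $0.137>1/8$. Proposition A.8 gives $\mathbb E\hat z^a\to\mathbb E\hat Y^a_1$.

**Part (d).** Let $\bar a=\mu^a-Q_{aa}^{-1}Q_{ao}(\mathbb E\hat o^{\rm FC}-\mu^o)$. The action block of (6) is affine, and it equals $\bar a$ at $x^a=\tau\bar a$, $z^o=\mathbb E\hat o^{\rm FC}$. By induction, the $k$th FC iterate has mean $\tau_k\bar a$. Thus $\mathbb E\hat a^{\rm FC}=\bar a$, and $W_2$ is at least the distance between the means. ∎
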